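\documentclass[10pt,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\Probability}{\mathrm{P}}
\newcommand{\Expectation}{\mathrm{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Prob}{Problem}
\newtheorem{Assume}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Group Testing Bound\\ for User Activity Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frey, Bjelakovi\'c and Sta\'nczak analyzed a randomized scheme that detects $k$ active users among $N+k$ from logical disjunctions. Their main theorem says that, for a suitable selection probability, $e(k+1)\log\frac{N}{Ck\varepsilon}$ correctly decoded disjunctions leave fewer than $Ck$ false alarms with probability at least $1-\varepsilon$. We prove this theorem in a few lines, with the same constant and the same range of parameters. The shortest earlier argument known to us computes the expected number of false alarms and then needs two analytic estimates to bound it. We keep the computation, but choose the selection probability so that the constant $e$ enters through an identity. A single tangent line estimate, Bernoulli's inequality, then gives the bound.
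\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation}
A receiver that serves a very large population of devices has to find out which few of them are active. Polling all devices takes too long. Frey, Bjelakovi\'c and Sta\'nczak~\cite{FBS} instead let the channel report whether a random group of devices contains an active one. By their main theorem~\cite[Theorem~1]{FBS}, about $e(k+1)\log(N/k)$ such reports reduce $N$ inactive candidates to a number comparable to the number $k$ of active devices.

The proof in~\cite{FBS} follows the size of the candidate set from one report to the next, solves a recursion for its expectation, optimizes the selection probability and estimates the optimum. Our purpose is to reach the same statement in as few steps as we can.

\subsection{Related Work}
In group testing, the scheme is known as COMP decoding with a Bernoulli design. The decoding rule goes back at least to Kautz and Singleton~\cite{KS}; see~\cite{AJS} for a survey.

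It is well known that no recursion is needed. Chan, Che, Jaggi and Saligrama~\cite[proof of Theorem~4]{CCJS} consider one inactive device at a time. With selection probability $p$, it is still a candidate after $\ell$ tests with probability $(1-p(1-p)^k)^\ell$; see also~\cite[Lemma~2.2]{YDJ}. The authors of~\cite{FBS} themselves point to a similar result of Hwang and Liu on DNA pooling. Markov's inequality turns the formula into a bound on the number of false alarms, as in~\cite{FBS} and, asymptotically, in~\cite[Section~5.1]{AJS}. We use both of these steps and claim neither as new.

What remains is to bound the formula. This is customarily done in two stages: one applies $1-x\leq e^{-x}$, and one compares $(1-p)^k$ with $1/e$. The comparison is asymptotic in~\cite{CCJS} and in recent work such as~\cite[proof of Theorem~2]{TMS}. For a bound valid for every $k$, one takes $p=1/(k+1)$ and uses $(1+1/k)^k<e$, as in~\cite[Lemma~2]{FBS}. The formula of~\cite{CCJS}, these two estimates and Markov's inequality make up the simplest earlier proof that we know.

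In contrast, we need only one estimate. We take $p=1-e^{-1/(k+1)}$, which is the familiar parametrization $p=1-e^{-\nu/k}$ (see, e.g.,~\cite{Aldridge}) with $\nu=1$ and $k+1$ in place of $k$. We then compare the probability of surviving one test directly with a power of $1-p$. This comparison is our contribution, and we have not seen it used for this problem. Since the earlier proof is already short, the saving over it is modest; Remark~\ref{rem:compare} makes it explicit.

\subsection{Outline}
Section~\ref{sec:prob} fixes the model and Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:analysis} contains the theorem and its proof, followed by remarks on which the proof does not depend.

\subsection{Notation}
Logarithms are natural and $e$ is their base. Probability and expectation are written $\Probability$ and $\Expectation$.

\section{Problem Statement and Objectives}
\label{sec:prob}
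There are $k\geq1$ \emph{active} and $N\geq1$ \emph{inactive} nodes. The set of active nodes is fixed, but unknown to the receiver. Time is divided into $\ell$ slots, and in every slot each node contributes one truth value. Theorem~1 of~\cite{FBS} concerns the detection scheme alone, with channel errors accounted for separately. We work in the same setting.

\begin{Assume}
\label{as:correct}
In every slot, the receiver obtains the disjunction of the contributed truth values without error.
\end{Assume}

\begin{Prob}
Given $C>0$ and $\varepsilon>0$, output a set that contains every active node and, with probability at least $1-\varepsilon$, fewer than $Ck$ inactive nodes.
\end{Prob}

Our objective is a simple derivation of the number of slots that suffices according to~\cite{FBS}. The construction of channel codes for disjunctions is not treated here.

\section{Scheme}
\label{sec:scheme}
The scheme of~\cite{FBS} has a parameter $p\in(0,1)$, and we write $q:=1-p$. Initially all nodes are candidates. Each slot proceeds as follows.
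\begin{enumerate}
\item Every node is \emph{chosen} with probability $p$, independently across nodes and slots. The choices come from randomness shared with the receiver.
\item The chosen active nodes contribute \emph{true}, and all other nodes contribute \emph{false}.
\item If the disjunction is \emph{false}, the slot \emph{clears} all chosen nodes: those which are still candidates cease to be so.
\end{enumerate}
The output consists of the nodes that no slot has cleared. It contains all active nodes, because choosing one of them makes the disjunction \emph{true}. Let $N_\ell$ be the number of inactive nodes in the output.

\section{Analysis}
\label{sec:analysis}

\begin{theorem}[{\cite[Theorem~1]{FBS}}]
\label{thm:main}
Let Assumption~\ref{as:correct} hold. There is a $p\in(0,1)$, depending only on $k$, such that for all $C,\varepsilon>0$ the condition
\begin{equation}
\label{eq:hyp}
\ell\geq e(k+1)\left(\log\frac{N}{k}+\log\frac{1}{\varepsilon}+\log\frac{1}{C}\right)
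\end{equation}
implies $\Probability(N_\ell\geq Ck)\leq\varepsilon$.
\end{theorem}

Exact detection is the case $C=1/k$.

\begin{cor}[{\cite[Corollary~1]{FBS}}]
Under Assumption~\ref{as:correct} and with the same $p$, if $\ell\geq e(k+1)\log(N/\varepsilon)$, then the output equals the set of active nodes with probability at least $1-\varepsilon$.
\end{cor}

Apart from Markov's inequality, we use only Bernoulli's inequality in the form
\begin{equation}
\label{eq:bernoulli}
1-ax\leq(1+x)^{-a}\qquad(a,x\geq0).
\end{equation}
It holds because the right side is convex in $x$ and the left side is its tangent at $x=0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $p$ so that $q^{k+1}=1/e$. A slot clears a given inactive node exactly when that node is chosen and the $k$ active nodes are not. By~(\ref{eq:bernoulli}), the probability that this fails to happen is
\begin{equation}
\label{eq:slot}
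1-pq^k=1-\frac{1}{e}\cdot\frac{p}{q}\leq\left(1+\frac{p}{q}\right)^{-1/e}=q^{1/e}.
\end{equation}
The slots are independent, so each of the $N$ inactive nodes is in the output with probability at most $q^{\ell/e}$. Markov's inequality and~(\ref{eq:hyp}) give
\[
\Probability(N_\ell\geq Ck)\leq\frac{Nq^{\ell/e}}{Ck}
=\frac{N}{Ck}\,e^{-\frac{\ell}{e(k+1)}}\leq\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:compare}
In place of~(\ref{eq:slot}), the earlier argument takes $p=1/(k+1)$ and reads
\begin{align*}
1-pq^k&\leq\exp\left(-pq^k\right)\\
&=\exp\left(-\frac{1}{(k+1)(1+1/k)^k}\right)\\
&<\exp\left(-\frac{1}{e(k+1)}\right).
\end{align*}
Its first line is a tangent line estimate, just like~(\ref{eq:bernoulli}). It then has to evaluate $pq^k$ and prove $(1+1/k)^k<e$. In~(\ref{eq:slot}), the tangent line estimate already yields the final bound.
\end{remark}

\begin{remark}
The conclusion also follows for the value $p=1/(k+1)$ used in~\cite{FBS}. The inequality of arithmetic and geometric means gives $(kp)q^k\leq(k/(k+1))^{k+1}$, with equality at that value. Switching to it can therefore only decrease $\Expectation N_\ell=N(1-pq^k)^\ell$, which is the quantity that the proof bounds.
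\end{remark}

\begin{remark}
Little is lost in~(\ref{eq:slot}). For every $p\in(0,1)$,
\[
q^{\,q^k}\leq1-pq^k\leq q^{\,q^{k+1}}.
\]
The upper bound is~(\ref{eq:bernoulli}) with $a=q^{k+1}$ and $x=p/q$. The lower bound is $(1-p)^a\leq1-ap$ with $a=q^k$, which holds for $0\leq a\leq1$ by concavity. On $(0,1)$, the function $t\log(1/t)$ has its maximum $1/e$ at $t=1/e$. Taking $t=q^{k+1}$ shows that our $p$ minimizes the upper bound. Taking $t=q^k$ shows that $\Expectation N_\ell\geq Ne^{-\ell/(ek)}$ for every $p$. Hence a proof that proceeds through $\Expectation N_\ell\leq Ck\varepsilon$ cannot lower the factor $e(k+1)$ in~(\ref{eq:hyp}) below $ek$. This concerns the expectation only; an asymptotic converse for the probability of exact detection is given in~\cite[Lemma~2]{Aldridge}.
\end{remark}

\end{document}
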